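# Robust satisficing for single machine scheduling with random release time: An exact reformulation and approximation guarantees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust machine scheduling; Random release time; Robust satisficing; Mixed-integer programming; Approximation algorithms

## Abstract

We study the target-oriented robust satisficing model for total completion time on one machine, with box supports and the $\ell_1$-Wasserstein distance. Zhang and Chen (2024) reformulated this model exactly for deterministic release times, but only approximately for random ones. We give an exact mixed-integer linear program for random release and processing times, of the same order of size as their program for deterministic release times. We then give polynomial-time algorithms for every attainable target. The first finds a sequence that meets three times the target with at most twice the optimal fragility. It also yields a 3-approximation for the corresponding Wasserstein distributionally robust and empirical models. The second loses only a factor $1+\eta$ in fragility, for any $0<\eta\le1$, and a factor $O(\eta^{-1/2})$ in the target. Under the Bansal–Khot variant of the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, both the factor 3 and the order $\eta^{-1/2}$ are best possible.

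## 1. Introduction

A production sequence must often be fixed before it is known when materials will arrive and how long operations will take. When only a few observations are available, a sequence that is optimal for them may be unreliable. Robust satisficing (Long et al., 2023) responds by letting the planner state a target $\tau$. The model then minimizes the *fragility* $\kappa$, which bounds the expected excess over the target per unit of distance from the empirical distribution.

Zhang and Chen (2024) applied this criterion to total completion time on one machine. Their main result, Theorem 1, is an exact mixed-integer linear program (MILP) with $O(Mn^2)$ variables and constraints, for $n$ jobs and $M$ samples. It requires deterministic release times. For random release times they argue that an equivalent MILP is out of reach, and use a linear decision rule instead. The resulting model is still an integer program and has no performance guarantee.

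We remove the restriction on release times and study how well the model can be solved in polynomial time. Like Zhang and Chen, we assume box supports, the $\ell_1$-Wasserstein distance and a sequence fixed in advance. Our contributions are the following.

- We derive an exact MILP with $O(Mn^2)$ variables and constraints for random release and processing times (Theorem 1). In comparison, the linear decision rule can need a target $(n+1)/2$ times too large.
- For any attainable target, one linear program and one assignment problem give a sequence that meets the target $3\tau$ with at most twice the optimal fragility (Theorem 2). The same method is a 3-approximation for Wasserstein distributionally robust optimization (DRO).
- The fragility factor can be reduced to $1+\eta$, for any $0<\eta\le1$, with a target factor of $O(\eta^{-1/2})$ (Theorem 3).
- Under the hypothesis of Bansal and Khot (2009) and $\mathrm P\ne\mathrm{NP}$, neither 3 nor the order $\eta^{-1/2}$ can be improved (Theorem 4). No constant target factor is then compatible with optimal fragility. With deterministic release times, by contrast, the factor $2+\varepsilon$ suffices (Proposition 2).

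Section 2 discusses related work. Section 3 treats random release times, and Section 4 treats deterministic ones. Section 5 collects implications, and Section 6 concludes. The Appendix contains the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Vector inequalities are componentwise, and an empty maximum is 0. All input data are rational.

## 2. Literature review

### 2.1. Exact reformulations under distributional ambiguity

Mohajerin Esfahani and Kuhn (2018) developed finite reformulations for Wasserstein DRO, and Long et al. (2023) did so for robust satisficing. In appointment scheduling, Mak et al. (2015) expressed the recourse cost as a maximum over partitions of the sequence into intervals. Jiang et al. (2019) combined this structure with Wasserstein balls, and Tsang and Shehadeh (2021) studied distributionally robust models that also choose the sequence. In these works the appointment times are decisions. Lu and Pei (2022) considered moment ambiguity with deterministic release times. Umang et al. (2014) allowed uncertain release and processing times in a worst-case model and proposed heuristics.

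Our exact reformulation uses the interval partitions of this literature. The additional observation is that random release times also separate once the partition is fixed.

### 2.2. Approximation algorithms for sequencing

With deterministic data, total completion time with release times has an approximation scheme (Afrati et al., 1999). Sorting by linear programming values gives constant factors for many related problems (Hall et al., 1997), including random processing times with deterministic release times (Möhring et al., 1999). Linhares and Swamy (2019) gave approximation algorithms for Wasserstein DRO versions of covering and network design problems.

For the empirical model with random release times, a factor 4 follows from known results. The upper bound in Lemma 2(a) below is then a monotone submodular linear ordering objective, which has a 2-approximation (Iwata et al., 2012). We know of no earlier guarantee for the robust satisficing model.

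Several of our tools have antecedents. Lemma 3 uses a discrete form of the left-curtain martingale coupling of Beiglböck and Juillet (2016). Theorem 3 uses filtering (Lin and Vitter, 1992) and rounding through matchings (Shmoys and Tardos, 1993). Theorem 4 starts from a bipartite graph problem of Bansal and Khot (2009), to which Bazzi and Norouzi-Fard (2015) also applied a matching argument. The ordering of tuples in its proof borrows the sliding-window idea of winnowing (Schleimer et al., 2003).

## 3. Scheduling problem with random release and processing time

### 3.1. Model formulation

The processing and release times lie in the boxes
$$\mathscr D^p=\prod_{j=1}^n[\underline p_j,\bar p_j]\subset\mathbb R^n_+,\qquad \mathscr D^r=\prod_{j=1}^n[\underline r_j,\bar r_j]\subset\mathbb R^n_+ .$$
An interval may be a single point, so deterministic release times are included. The samples $(\hat p_m,\hat r_m)$, $m\in[M]$, lie in these boxes and have empirical distribution $\hat{\mathbb P}$.

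We count positions from the end. The *rank* $\pi_j$ of job $j$ is the number of jobs processed no earlier than $j$. The first job thus has rank $n$, and the last has rank 1. We identify a sequence with $\pi$ and write $\sigma(i)$ for the job of rank $i$. Jobs run without preemption and as early as the sequence permits, so the total completion time is
$$Q(\pi,p,r)=\sum_{i=1}^n\max_{i\le k\le n}\Big\{r_{\sigma(k)}+\sum_{l=i}^k p_{\sigma(l)}\Big\}.\tag{1}$$

The model of Zhang and Chen (2024) is
$$\text{(RSR)}\qquad \kappa^*=\min_{\pi,\ \kappa\ge0}\Big\{\kappa:\ \mathbb E_{\mathbb Q}[Q(\pi,\tilde p,\tilde r)]-\tau\le\kappa\,\mathbb E_{\mathbb Q}\big[\|\tilde p-\hat p\|_1+\|\tilde r-\hat r\|_1\big]\ \ \forall\,\mathbb Q\Big\}.$$
Here $\mathbb Q$ ranges over the joint distributions with $(\tilde p,\tilde r)\in\mathscr D^p\times\mathscr D^r$ and $(\hat p,\hat r)\sim\hat{\mathbb P}$. Conditioning on the sample shows that the constraint is equivalent to $F_\kappa(\pi)\le\tau$, where
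$$F_\kappa(\pi)=\frac1M\sum_{m=1}^M\ \max_{p\in\mathscr D^p,\,r\in\mathscr D^r}\big\{Q(\pi,p,r)-\kappa\|p-\hat p_m\|_1-\kappa\|r-\hat r_m\|_1\big\}.\tag{2}$$
The function $F_\kappa(\pi)$ is nonincreasing in $\kappa$.

### 3.2. Exact reformulation for model (RSR)

A *block* $(b,k]$ is the set of ranks $\{b+1,\dots,k\}$. Let $\mathscr B$ be the family of partitions of $[n]$ into blocks.

**Lemma 1.** *For all $p,r\ge0$,*
$$Q(\pi,p,r)=\max_{\mathcal I\in\mathscr B}\sum_{(b,k]\in\mathcal I}\Big[(k-b)\,r_{\sigma(k)}+\sum_{i=b+1}^k(i-b)\,p_{\sigma(i)}\Big].$$

The obstacle noted by Zhang and Chen (2024, Section 4.2) is that each release time occurs in two consecutive terms of their dual objective. In Lemma 1 it occurs at most once for each partition, so the maximization in (2) separates. For $z\in\{p,r\}$, define
$$g^z_{mj}(a)=a\,\hat z_{mj}+(a-\kappa)^+(\bar z_j-\hat z_{mj}).$$

**Proposition 1.** *For all $\kappa\ge0$,*
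$$F_\kappa(\pi)=\frac1M\sum_{m=1}^M\max_{\mathcal I\in\mathscr B}\sum_{(b,k]\in\mathcal I}\Big[g^r_{m\sigma(k)}(k-b)+\sum_{i=b+1}^k g^p_{m\sigma(i)}(i-b)\Big].$$

In particular, for $\kappa\ge n$ we have $F_\kappa(\pi)=F_n(\pi)$, the empirical mean cost. Hence (RSR) is feasible exactly when $\tau\ge\min_\pi F_n(\pi)$, and then $\kappa^*\le n$.

Let $x_{ij}=1$ mean that job $j$ has rank $i$. For $z\in\{p,r\}$ and $e\in\{0,1\}$, define the following linear expressions in $(x,y)$:
$$\ell^{z,e}_{mi}(a)=\sum_{j=1}^n\big[a\,\hat z_{mj}x_{ij}+e\,(\bar z_j-\hat z_{mj})(a\,x_{ij}-y_{ij})\big].$$

**Theorem 1.** *Model (RSR) has the same optimal value and the same optimal sequences as*
$$\begin{aligned}
\text{(RSRE)}\quad\min\ \ &\kappa\\
\text{s.t.}\ \ &\textstyle\sum_m\xi^m_{nn}\le M\tau,\\
&\xi^m_{00}=0, &&\forall m,\\
&\xi^m_{bi}\ge \xi^m_{b,i-1}+\ell^{p,e}_{mi}(i-b), &&\forall m,\ e,\ 0\le b<i\le n,\\
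&\xi^m_{ii}\ge \xi^m_{bi}+\ell^{r,e}_{mi}(i-b), &&\forall m,\ e,\ 0\le b<i\le n,\\
&\textstyle\sum_j x_{ij}=1,\quad \sum_j y_{ij}=\kappa, &&\forall i,\\
&\textstyle\sum_i x_{ij}=1, &&\forall j,\\
&0\le y_{ij}\le n\,x_{ij},\quad x_{ij}\in\{0,1\}, &&\forall i,j.
\end{aligned}$$
*This MILP has $n^2$ binary variables and $O(Mn^2)$ continuous variables and constraints. For fixed $\pi$ and $\kappa$, the value $F_\kappa(\pi)$ can be computed in $O(Mn^2)$ arithmetic operations.*

The next example shows that the gain over the linear decision rule can be large.

**Example 1.** Let $\mathscr D^p=\{0\}$, $\mathscr D^r=[0,1]^n$ and $M=n$. One release time sample is the all-ones vector, and the others are zero. Every sequence has empirical mean cost 1, so (RSRE) is feasible at $\tau=1$.

A linear decision rule makes the start time of the $k$th job an affine function $t_k(r)$ that dominates the first $k$ release times on $\mathscr D^r$. The mean of the samples equals the mean of the unit vectors $e_1,\dots,e_n$. The empirical mean of $t_k$ is therefore $\frac1n\sum_jt_k(e_j)\ge k/n$. Summing over $k$ shows that the model in Theorem 4 of Zhang and Chen (2024) is infeasible for every $\tau<(n+1)/2$.

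### 3.3. Polynomial-time approximation for model (RSR)

Deciding whether a target is attainable is NP-hard even for deterministic data (Lenstra et al., 1977). We therefore allow slack in both the target and the fragility.

An *$(\alpha,\beta)$-approximation* is a deterministic polynomial-time algorithm that, on every feasible instance of (RSR), returns $\pi$ with $F_{\beta\kappa^*}(\pi)\le\alpha\tau$. Equivalently, for every distribution $\mathbb P$ on $\mathscr D^p\times\mathscr D^r$,
$$\mathbb E_{\mathbb P}[Q(\pi,\tilde p,\tilde r)]\le\alpha\tau+\beta\kappa^*\,d_W(\mathbb P,\hat{\mathbb P}),$$
where $d_W$ is the type-1 Wasserstein distance for the $\ell_1$ norm.

We first separate processing from release times and extend both parts to fractional ranks $u\in\mathbb R^n_+$. With $\mu_j=\frac1M\sum_m\hat p_{mj}$, put
$$c_j(a,\kappa)=\mu_ja+(\bar p_j-\mu_j)(a-\kappa)^+,\qquad P_\kappa(u)=\sum_jc_j(u_j,\kappa).$$
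Let $L(r,u)=\int_0^\infty\max\{r_j:u_j\ge s\}\,ds$. This is the area of the union of the rectangles $[0,r_j]\times[0,u_j]$. Put
$$R_\kappa(u)=\frac1M\sum_m\max_{r\in\mathscr D^r}\big\{L(r,u)-\kappa\|r-\hat r_m\|_1\big\}.$$

**Lemma 2.** *For $\kappa\ge0$, the following hold.*

*(a) Every sequence satisfies $\max\{P_\kappa(\pi),R_\kappa(\pi)\}\le F_\kappa(\pi)\le P_\kappa(\pi)+R_\kappa(\pi)$.*

*(b) If $\lambda>0$ and $0\le u'\le\lambda u$, then $R_{\lambda\kappa}(u')\le\lambda R_\kappa(u)$.*

*(c) For $u\ge0$, the condition $R_\kappa(u)\le\tau$ can be expressed by $O(Mn^2)$ linear inequalities in $(u,\kappa,\tau)$ and auxiliary variables.*

By (a) and (c), the following relaxation of (RSR) is a linear program of polynomial size:
$$\text{(RSRL)}\qquad\min\Big\{\kappa\ge0:\ x\text{ doubly stochastic},\ \ u_j=\sum_i i\,x_{ij}\ \ \forall j,\ \ P_\kappa(u)\le\tau,\ \ R_\kappa(u)\le\tau\Big\}.$$

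Sorting the jobs by $u_j$ at most doubles every rank, which gives a target factor of 4. The next lemma shows that the same bound on ranks can be kept while every rank is preserved in expectation.

**Lemma 3.** *Let $x$ be doubly stochastic and $u_j=\sum_ii\,x_{ij}$. There is a doubly stochastic $x'$ such that $\sum_ii\,x'_{ij}=u_j$ for all $j$, and $x'_{ij}=0$ whenever $i>2u_j$.*

**Algorithm 1** (Rounding by restricted assignment).

1. Solve (RSRL), and obtain $(x,u,\kappa)$.
2. Solve the assignment problem $\min\{P_{2\kappa}(\pi):\pi_j\le2u_j\ \forall j\}$, and return $\pi$.

**Theorem 2.** *Algorithm 1 is a $(3,2)$-approximation for model (RSR).*

**Corollary 1.** *For every radius $\theta\ge0$, the Wasserstein DRO problem*
$$\min_\pi\ \sup\big\{\mathbb E_{\mathbb P}[Q(\pi,\tilde p,\tilde r)]:\ \mathbb P\text{ on }\mathscr D^p\times\mathscr D^r,\ d_W(\mathbb P,\hat{\mathbb P})\le\theta\big\}$$
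*has a polynomial-time 3-approximation. The case $\theta=0$ is the empirical model.*

Since fragility is the objective of (RSR), one may want to lose less than a factor 2 in it. This is possible with more slack in the target.

**Theorem 3.** *For every integer $B\ge1$, model (RSR) has a $(34B,\,1+B^{-2})$-approximation, with running time polynomial in the input size uniformly in $B$. It also has a $(17(\lfloor\sqrt n\rfloor+1),\,1)$-approximation.*

### 3.4. Limits of approximation for model (RSR)

The *Bansal–Khot hypothesis* is the variant of the Unique Games Conjecture introduced by Bansal and Khot (2009). We use only the following consequence, in the form stated by Bazzi and Norouzi-Fard (2015, Theorem 4), with the classes numbered in reverse.

**Fact 1** (Bansal and Khot, 2009, Section 7.2). *Under the Bansal–Khot hypothesis, for every integer $q\ge1$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a bipartite graph $(V,W,E)$ with $|V|=|W|=N$.*

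- *YES: There are partitions $V_1,\dots,V_q$ of $V$ and $W_1,\dots,W_q$ of $W$, with all parts of size at least $(1-\gamma)N/q$, such that for each $k$ all neighbors of $W_k$ lie in $V_k\cup\dots\cup V_q$.*
- *NO: Any $S\subseteq V$ and $T\subseteq W$ with $|S|,|T|\ge\gamma N$ are joined by an edge.*

**Theorem 4.** *Assume the Bansal–Khot hypothesis and $\mathrm P\neq\mathrm{NP}$.*

*(a) For every fixed $\varepsilon>0$, no polynomial-time algorithm returns $\pi$ with $F_n(\pi)\le(3-\varepsilon)\tau$ on all feasible instances. Hence (RSR) has no $(3-\varepsilon,\beta)$-approximation for any $\beta$, and the factor in Corollary 1 is optimal already for $\theta=0$.*

*(b) For every fixed integer $B\ge1$, model (RSR) has no $(B,\,1+(8B)^{-2})$-approximation.*

Under these assumptions, Theorems 2–4 show that the best target factor is exactly 3 for every fragility factor $\beta\ge2$. For $\beta=1+\eta$ with $0<\eta\le1$, it is $\Theta(\eta^{-1/2})$.

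## 4. Scheduling problem with deterministic release time and random processing time

We now let $\mathscr D^r$ be a single point, as in Theorem 1 of Zhang and Chen (2024). Then $R_\kappa(\pi)$ is determined by one monotone profile of release times. The standard device of geometric rounding and enumeration applies, and no fragility need be lost.

**Proposition 2.** *If release times are deterministic, then for every fixed $\varepsilon>0$ model (RSR) has a $(2+\varepsilon,1)$-approximation.*

## 5. Theoretical and managerial implications

Random release times do not increase the order of size of an exact formulation. They do make approximation harder, under the assumptions of Theorem 4. A constant target factor at optimal fragility exists for deterministic release times and does not exist for random ones.

For a planner, the results suggest the following.

- Infeasibility of the linear decision rule model does not show that a target is unattainable. Model (RSRE) decides this exactly.
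- For large instances, (RSRL) provides a lower bound on $\kappa^*$, and Algorithm 1 provides a sequence with a guarantee. Any candidate sequence can be evaluated exactly by Theorem 1.

These are worst-case statements. We have not run computational experiments.

## 6. Conclusion

For box supports and the $\ell_1$-Wasserstein distance, we have extended the exact reformulation of Zhang and Chen (2024) to random release times. We have also given polynomial-time guarantees, with lower bounds under the Bansal–Khot hypothesis that match the factor 3 and the order $\eta^{-1/2}$. The exact target factor for $1<\beta<2$ remains open, as does the best factor for deterministic release times. Our hard instances use a growing number of samples, so better guarantees may be possible for fixed $M$.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Fix a partition. For a rank $i$ in the block $(b,k]$, bound the $i$th term of (1) from below by $r_{\sigma(k)}+\sum_{l=i}^kp_{\sigma(l)}$. Summing over the block gives the bracket in the lemma. Equality holds for the partition that opens a new block at every job that starts at its own release time. The first job is such a job, because $r\ge0$. ∎

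### A.2. Proof of Proposition 1

Insert Lemma 1 into (2) and exchange the two maxima. For a fixed partition, each coordinate $z$ of $(p,r)$ has one coefficient $a\ge0$, and the coordinates vary independently. The formula follows from
$$\max_{\underline z\le z\le\bar z}\{az-\kappa|z-\hat z|\}=a\hat z+(a-\kappa)^+(\bar z-\hat z).\tag{3}$$
The release time of a job that does not open a block has $a=0$ and contributes 0. ∎

### A.3. Proof of Theorem 1

For a permutation matrix $x$, the constraints on $y$ hold exactly when $0\le\kappa\le n$ and $y_{ij}=\kappa x_{ij}$. The bound $\kappa\le n$ excludes no optimal solution. With these values,
$$\max_{e\in\{0,1\}}\ell^{z,e}_{mi}(a)=g^z_{m\sigma(i)}(a).$$

For each $m$, form an acyclic network on the nodes $(b,i)$, $0\le b\le i\le n$. For every $b<i$ it has two arcs:

- $(b,i-1)\to(b,i)$, of length $g^p_{m\sigma(i)}(i-b)$;
- $(b,i)\to(i,i)$, of length $g^r_{m\sigma(i)}(i-b)$.

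A path from $(0,0)$ to $(n,n)$ is determined by the diagonal nodes it visits, and these define a partition into blocks. The length of the path is the corresponding sum in Proposition 1.

The constraints on $\xi^m$ say that it is a feasible potential on this network. The least feasible value of $\xi^m_{nn}$ is thus the length of a longest path. Hence a feasible $\xi$ exists exactly when $F_\kappa(\pi)\le\tau$. Each network has $O(n^2)$ arcs, which gives the size and time bounds. ∎

### A.4. Proof of Lemma 2

(a) By (1), $Q(\pi,p,0)=\sum_j\pi_jp_j$ and $Q(\pi,0,r)=L(r,\pi)$. Also by (1), $Q(\pi,p,r)$ is at least each of these and at most their sum. By (3),
$$P_\kappa(\pi)=\frac1M\sum_m\max_{p\in\mathscr D^p}\Big\{\sum_j\pi_jp_j-\kappa\|p-\hat p_m\|_1\Big\}.$$
The upper bound follows. For the lower bounds, fix $r=\hat r_m$ or $p=\hat p_m$ in (2).

(b) The area description gives $L(r,u')\le\lambda L(r,u)$. Substitute this into the definition of $R_{\lambda\kappa}(u')$.

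(c) Fix $m$. Form a network with a source of value 0, and a node $(j,z)$ of value $z$ for each job $j$ and each $z\in\{\hat r_{mj},\bar r_j\}$. From each node of value $z'$, draw an arc to each $(j,z)$ with $z>z'$, of length
$$(z-z')u_j-\kappa(z-\hat r_{mj}).$$
We claim that the $m$th maximum in $R_\kappa(u)$ equals the length of a longest path from the source, where the empty path is allowed.

Given a path, put $r_j=\bar r_j$ if it visits $(j,\bar r_j)$, and $r_j=\hat r_{mj}$ otherwise. The penalties on the path sum to $\kappa\|r-\hat r_m\|_1$. The strips $(z',z]\times[0,u_j]$ of its arcs are disjoint and lie in the union of the rectangles. So the path length is at most $L(r,u)-\kappa\|r-\hat r_m\|_1$.

Conversely, $L$ is nondecreasing in $r$, so we may restrict $r$ to $\prod_j[\hat r_{mj},\bar r_j]$. On this box the penalty is linear and $L$ is convex in $r$. The maximum is therefore attained at a vertex $r$. List the distinct inclusion-maximal rectangles of positive area by increasing $r_j$. They define a path whose strips have total area $L(r,u)$ and whose penalty is at most $\kappa\|r-\hat r_m\|_1$. This proves the claim.

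The network is acyclic, has $O(n^2)$ arcs and does not depend on $(u,\kappa)$. Its arc lengths are linear in $(u,\kappa)$. Node potentials give the required inequalities. ∎

### A.5. Proof of Lemma 3

Number the jobs so that $u_1\le\dots\le u_n$. Among the doubly stochastic matrices with means $u$, choose $x'$ to minimize
$$\Phi=\sum_j(n-j)\sum_ii^2x'_{ij}.$$
We claim that

$(\ast)$ there are no jobs $h<k$ and ranks $a<i<b$ with $x'_{ah},\,x'_{bh},\,x'_{ik}>0$.

Otherwise, write $i=\lambda a+(1-\lambda)b$ and take a small $\delta>0$. Transfer mass $\delta\lambda$ at rank $a$ and mass $\delta(1-\lambda)$ at rank $b$ from job $h$ to job $k$. Transfer mass $\delta$ at rank $i$ from $k$ to $h$. All row sums, column sums and means are preserved. But $\Phi$ decreases by $\delta(k-h)(\lambda a^2+(1-\lambda)b^2-i^2)>0$, a contradiction.

Now fix a job $j$, and let $a$ and $b$ be the smallest and largest ranks at which it has mass. We must show that $b\le2u_j$. If $b\le a+1$, then $b\le2a\le2u_j$.

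Otherwise, let $H$ consist of $j$ and all jobs with mass strictly between $a$ and $b$. By $(\ast)$, every $h\in H$ satisfies $h\le j$. No $h\in H\setminus\{j\}$ has mass outside $[a,b]$. If it did, then $a$ or $b$ would lie strictly between two ranks used by $h$, contradicting $(\ast)$ for the pair $h<j$.

The jobs of $H$ thus have total mass at most 1 at rank $a$, exactly 1 at each of $a+1,\dots,b-1$, and all their remaining mass at $b$. This distribution arises from unit masses on $a,\dots,b-1$ by removing mass at $a$ and adding mass at $b$. Its mean is therefore at least $(a+b-1)/2\ge b/2$. The mean also equals $|H|^{-1}\sum_{h\in H}u_h\le u_j$. ∎

### A.6. Proofs of Theorem 2 and Corollary 1

Let $(x,u,\kappa)$ satisfy the constraints of (RSRL), and take $x'$ from Lemma 3. By convexity,
$$(i-2\kappa)^+\le\frac{i}{u_j}(u_j-\kappa)^+\qquad\text{for }0\le i\le2u_j.$$
It follows that $\sum_ix'_{ij}c_j(i,2\kappa)\le c_j(u_j,\kappa)$ for every $j$.

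By Birkhoff's theorem, $x'$ is a convex combination of permutation matrices. All of them satisfy $\pi\le2u$, and their average value of $P_{2\kappa}$ is at most $P_\kappa(u)\le\tau$. Step 2 is therefore feasible and returns $\pi$ with $P_{2\kappa}(\pi)\le\tau$. Lemma 2(b) gives $R_{2\kappa}(\pi)\le2\tau$, and Lemma 2(a) then gives
$$F_{2\kappa}(\pi)\le3\tau.\tag{4}$$
The optimal value of (RSRL) is at most $\kappa^*$, so Theorem 2 follows.

By Lemma 1, $Q$ is a maximum of finitely many linear functions. Wasserstein duality therefore shows that the supremum in Corollary 1 equals $\inf_{\kappa\ge0}\{\kappa\theta+F_\kappa(\pi)\}$ (Mohajerin Esfahani and Kuhn, 2018, Theorem 4.2 and its proof). Treat $\tau$ as a variable, and minimize $\tau+\kappa\theta$ under the constraints of (RSRL). By Lemma 2(a), the minimum is at most the DRO optimum. By (4), Step 2 returns a sequence whose DRO value is at most $2\kappa\theta+3\tau\le3(\tau+\kappa\theta)$. ∎

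### A.7. Proof of Theorem 3

We need two lemmas. The first compares the release time costs at two fragility levels.

**Lemma A.1.** *Let $\kappa\ge0$, $\lambda\ge1$ and $D=\max_j\bar r_j(\pi_j-\kappa)^+$. Then*
$$D\le R_\kappa(\pi)\le3R_{\lambda\kappa}(\pi)+(4\lambda+1)D.$$

*Proof.* Raising coordinate $j$ of a sample to $\bar r_j$ gives area at least $\bar r_j\pi_j$, at a penalty of at most $\kappa\bar r_j$. Together with $R_\kappa\ge0$, this gives the first inequality. The second is trivial for $\kappa=0$, so let $\kappa>0$.

Put $h(s)=\max\{\bar r_j:\pi_j\ge s\}$ and $I=\int_{2\kappa}^\infty h(s)\,ds$. Apply Proposition 1 with zero processing times, and use
$$g^r_{mj}(a)\le a\hat r_{mj}+\bar r_j(a-\kappa)^+.$$
For any partition, the first terms sum to at most $L(\hat r_m,\pi)$, by Lemma 1. The average of this over $m$ is at most $R_{\lambda\kappa}(\pi)$.

Only blocks with $k-b>\kappa$ contribute to the second terms. The lowest such block contributes at most $D$. Every other one has $b>\kappa$ and contributes at most $\int_{b+\kappa}^kh(s)\,ds$. These intervals are disjoint and lie in $[2\kappa,\infty)$. Thus
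$$R_\kappa(\pi)\le R_{\lambda\kappa}(\pi)+D+I.\tag{5}$$

Let $h_0=h(2\kappa)$, so that $\kappa h_0\le D$. If $h_0=0$, then $I=0$ and we are done. Otherwise, for $l=0,1,\dots$, let $j_l$ be the job of largest rank with $\bar r_j\ge2^{-l}h_0$. Put $z_j=\max\{2^{-l}h_0:j_l=j\}$. Then $z\le\bar r$ and $\|z\|_1\le2h_0$.

If $s\ge2\kappa$ and $h(s)>0$, choose $l\ge0$ with $h(s)/2<2^{-l}h_0\le h(s)$. Then $\pi_{j_l}\ge s$ and $z_{j_l}>h(s)/2$. Hence $L(z,\pi)\ge I/2$.

The componentwise maximum of $z$ and $\hat r_m$ lies in $\mathscr D^r$, at $\ell_1$ distance at most $2h_0$ from $\hat r_m$. Therefore $R_{\lambda\kappa}(\pi)\ge I/2-2\lambda\kappa h_0$, and so $I\le2R_{\lambda\kappa}(\pi)+4\lambda D$. Substitute this into (5). ∎

**Lemma A.2.** *On a feasible instance, suppose that a polynomial-time test on rational $\kappa\ge0$ accepts $\kappa^*$, and that it accepts every value larger than an accepted one. Then an accepted $\kappa\le\kappa^*$ can be found in polynomial time.*

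*Proof.* If 0 is accepted, return it. Otherwise $\kappa^*>0$. Scale the times and $\tau$ to integers, which does not change $\kappa^*$, and let
$$\Delta=1+\sum_m\big(\|\bar p-\hat p_m\|_1+\|\bar r-\hat r_m\|_1\big).$$
By Proposition 1, $MF_\kappa(\pi)$ is a maximum of finitely many affine functions of $\kappa$, with integer coefficients and slopes in $[-\Delta,0]$. So $\kappa^*$ is a fraction with denominator at most $\Delta$.

Bisect $[0,n]$ to obtain an interval $(\kappa^-,\kappa^+]$ of length less than $\Delta^{-2}$, with $\kappa^-$ rejected and $\kappa^+$ accepted. It contains at most one fraction with denominator at most $\Delta$, which continued fractions find in polynomial time. Either $\kappa^*$ is this fraction or $\kappa^*>\kappa^+$. Return the fraction if it exists and is accepted, and return $\kappa^+$ otherwise. ∎

*Relaxation.* For fixed $\kappa$, test by linear programming whether there is a doubly stochastic $x$, with $u_j=\sum_ii\,x_{ij}$, such that
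$$\sum_{i,j}x_{ij}c_j(i,\kappa)\le\tau,\qquad R_\kappa(u)\le\tau,\qquad x_{ij}=0\ \text{ whenever }\ \bar r_j(i-\kappa)^+>\tau.\tag{6}$$
These conditions weaken as $\kappa$ grows. By Lemmas 2(a) and A.1, an optimal sequence satisfies them at $\kappa^*$. Lemma A.2 thus gives a solution with $\kappa\le\kappa^*$.

Number the jobs so that $u_1\le\dots\le u_n$. Since $x$ is doubly stochastic, $u_1+\dots+u_j\ge j(j+1)/2$. Hence $u_j>j/2$.

*Filtering.* Create a regular slot with label $i$ for each $i\in[n]$. Create an extra slot with label $gB^2$ for each integer $g\ge1$ with $gB^2\le n$. View $x$ as a fractional matching of the jobs to the regular slots. For $g\ge0$, let group $g$ consist of the jobs $j$ with $gB<j\le(g+1)B$.

Call the mass $x_{ij}$ *excess* if $i>2Bu_j$. By Markov's inequality, each job has excess at most $1/(2B)$, so each group has excess at most $1/2$. Delete the excess of group 0. For $g\ge1$, move the excess of group $g$ to the extra slot $gB^2$. This mass comes from labels $i>2Bu_j>Bj>gB^2$, so the slot exists and the labels decrease.

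We obtain a fractional matching of size at least $n-1/2$. If job $j$ pays $c_j(l,\kappa)$ for a slot with label $l$, its cost is at most $\tau$. Every pair $(j,l)$ in its support satisfies
$$l\le2Bu_j,\qquad\bar r_j(l-\kappa)^+\le\tau.\tag{7}$$

*Rounding.* The fractional matching is a convex combination of integral matchings in its support. Those that cover all jobs have total weight at least $1/2$. Costs are nonnegative, so one of them costs at most $2\tau$. Compute a cheapest matching in the support that covers all jobs, and let $l_j$ be the label assigned to job $j$.

Assign the ranks $1,\dots,n$ in nondecreasing order of $l_j$. There are $l+\lfloor l/B^2\rfloor$ slots with label at most $l$. Hence $\pi_j\le\beta l_j$, where $\beta=1+B^{-2}$ in general, and we may take $\beta=1$ if $B^2>n$.

Since $c_j(\beta l,\beta\kappa)=\beta c_j(l,\kappa)$, we have $P_{\beta\kappa}(\pi)\le2\beta\tau$. From (6), (7) and Lemma 2(b),
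$$\max_j\bar r_j(\pi_j-\beta\kappa)^+\le\beta\tau,\qquad R_{2B\beta\kappa}(\pi)\le2B\beta\tau.$$
Lemma A.1, applied at $\beta\kappa$ with $\lambda=2B$, gives $R_{\beta\kappa}(\pi)\le(14B+1)\beta\tau$. Therefore
$$F_{\beta\kappa^*}(\pi)\le F_{\beta\kappa}(\pi)\le(14B+3)\beta\tau\le17B\beta\tau.$$
The first claim follows from $\beta\le2$. For the second, take $B=\lfloor\sqrt n\rfloor+1$ and $\beta=1$. ∎

### A.8. Proof of Theorem 4(a)

Fix a large integer $t$. Apply Fact 1 with $q=t^2$ and $\gamma=t^{-4}$. We may assume that $N\ge t$.

*Construction.* Compute a maximum matching. No edge joins two unmatched vertices. So if at least $\gamma N$ vertices on each side are unmatched, the graph is not a NO instance, and we are done. Otherwise, extend the matching to a bijection $\omega:V\to W$. Let $\Gamma(v)\subseteq V$ be the set of neighbors of $\omega(v)$.

The jobs are the tuples in $V^t$, so $n=N^t$. All supports are $[0,1]$. For a job $\mathbf v=(v_1,\dots,v_t)$, define
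$$A(\mathbf v)=\Gamma(v_2)\times\dots\times\Gamma(v_t)\times V.$$
There is one sample for each $\mathbf v$. In it, job $\mathbf v$ has processing time 1, the jobs in $A(\mathbf v)$ have release time 1, and all other times are 0. The target is
$$\tau=\frac{n+1}2+\frac{5n}t\le\Big(\frac12+\frac6t\Big)n.$$

Given a sequence, let $a(\mathbf v)$ be the largest rank in $A(\mathbf v)$. If $a(\mathbf v)<\pi_{\mathbf v}$, job $\mathbf v$ starts at time 0 in its own sample, and the sample costs $\pi_{\mathbf v}$. Otherwise it starts at time 1, and the sample costs $\pi_{\mathbf v}+a(\mathbf v)$. For uniformly random $\mathbf v$, we thus have
$$F_n(\pi)=\frac{n+1}2+\mathbb E\big[a(\mathbf v)\,\mathbf 1\{a(\mathbf v)\ge\pi_{\mathbf v}\}\big].\tag{8}$$

*YES case.* Let $\chi$ denote the class index of a vertex, and put $d(v)=\chi(v)-\chi(\omega(v))$. Call $v$ *bad* if $d(v)\ge1$. If $v$ is not bad, every vertex of $\Gamma(v)$ has class at least $\chi(v)$.

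On each side, the class sizes exceed $(1-\gamma)N/q$ by a total of $\gamma N$. Hence every class has size at most $(1/q+\gamma)N$, and
$$\sum_vd(v)=\sum_kk\,(|V_k|-|W_k|)\le q\gamma N.$$
Matched vertices have $d(v)\ge0$. There are fewer than $\gamma N$ unmatched vertices in $V$, and they have $d(v)\ge-q$. So at most $2q\gamma N$ vertices are bad.

Process the jobs in nondecreasing order of
$$\varphi(\mathbf v)=\max_{1\le s\le t}\{t\,\chi(v_s)-s\}.$$
Suppose that no coordinate of $\mathbf v$ is bad, and that some coordinate has a larger class than $v_1$. The maximum is then attained at some $s\ge2$. Every $\mathbf v'\in A(\mathbf v)$ satisfies
$$\varphi(\mathbf v')\ge t\,\chi(v'_{s-1})-(s-1)\ge\varphi(\mathbf v)+1.$$
So $\mathbf v$ precedes all of $A(\mathbf v)$, and $a(\mathbf v)<\pi_{\mathbf v}$.

Some coordinate is bad with probability at most $2tq\gamma=2/t$. The class of $v_1$ is the unique largest with probability at most $1/t$, by symmetry. It equals the class of another coordinate with probability at most $t(1/q+\gamma)\le2/t$. The indicator in (8) therefore has probability at most $5/t$, and $F_n(\pi)\le\tau$.

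*NO case.* We first prove the following claim. If $S\subseteq V^k$ has density at least $k\gamma$, and $v_1,\dots,v_k$ are independent and uniform, then $\Gamma(v_1)\times\dots\times\Gamma(v_k)$ misses $S$ with probability at most $k\gamma$.

For $k=1$ this is the NO property, because $\omega$ is a bijection. For $k>1$, let $S'$ be the set of first coordinates whose fiber in $S$ has density at least $(k-1)\gamma$. Then $S'$ has density at least $\gamma$, so $\Gamma(v_1)$ meets $S'$ with probability at least $1-\gamma$. Given such a $v_1$, fix a point of the intersection and apply the induction hypothesis to its fiber. This proves the claim.

Now take any sequence, and let $S$ be the set of its first $\lceil n/t\rceil$ jobs. Their ranks are at least $(1-1/t)n$. The projection of $S$ onto the first $t-1$ coordinates has density at least $1/t\ge(t-1)\gamma$. By the claim, $A(\mathbf v)$ meets $S$ with probability at least $1-1/t$. Also, $\mathbf v\notin S$ with probability at least $1-2/t$. By (8),
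$$F_n(\pi)\ge\frac n2+\Big(1-\frac3t\Big)\Big(1-\frac1t\Big)n\ge\Big(\frac32-\frac4t\Big)n.$$

For large $t$, this exceeds $(3-\varepsilon)\tau$. An algorithm as in the statement would therefore decide the problem in Fact 1. We run it for its polynomial time bound and answer YES exactly when it returns $\pi$ with $F_n(\pi)\le(3-\varepsilon)\tau$. The remaining assertions follow because $F_n\le F_\kappa$ for every $\kappa$, and $F_n$ is the DRO objective at $\theta=0$. ∎

### A.9. Proof of Theorem 4(b)

Apply Fact 1 with $q=4B$ and $\gamma=1/(8q)$. There are $n=qN$ jobs, of two kinds.

- Each $v\in V$ is a job with processing time 0 and release time in $[0,1]$.
- The other jobs are *fillers*, with release time 0 and processing time in $[0,8q^2]$.

There is one sample for each $w\in W$. In it, the neighbors of $w$ have release time 1, and all other times are 0. Put
$$\tau=3N,\qquad\kappa_0=n-\frac N{2q},\qquad\kappa_1=n-\frac N{4q}.$$
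Then $(1+(8B)^{-2})\kappa_0\le\kappa_0+n/(4q^2)=\kappa_1$, and $B\tau=3n/4$.

*YES case.* Process $V_1$ first, then the fillers, and then the rest of $V$. Since $|V_1|\ge N/(2q)$, all fillers have rank at most $\kappa_0$. Hence $P_{\kappa_0}(\pi)=0$.

For $r\in\mathscr D^r$, let $\delta=\|r-\hat r_w\|_\infty$. Then $\delta\le\min\{1,\|r-\hat r_w\|_1\}$ and $L(r,\pi)\le L(\hat r_w,\pi)+n\delta$. The maximum for sample $w$ in $R_{\kappa_0}(\pi)$ is therefore at most $L(\hat r_w,\pi)+N/(2q)$.

If $w\notin W_1$, then $w$ has no neighbor in $V_1$. In that case $L(\hat r_w,\pi)\le N-|V_1|$, and the maximum is at most $N$. For $w\in W_1$ it is at most $n+N$, and $|W_1|\le2N/q$. By Lemma 2(a),
$$F_{\kappa_0}(\pi)\le N+2n/q=\tau.$$
So $\kappa^*\le\kappa_0$, and the supposed algorithm returns a sequence with $F_{\kappa_1}\le3n/4$.

*NO case.* In any sequence, the first $\lceil N/(8q)\rceil$ jobs have rank at least $n-N/(8q)$. If one of them is a filler, then
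$$F_{\kappa_1}(\pi)\ge P_{\kappa_1}(\pi)\ge8q^2\cdot\frac N{8q}=n.$$
Otherwise they form a subset of $V$ of size at least $\gamma N$. At least $(1-\gamma)N$ vertices of $W$ have a neighbor in this subset, so
$$F_{\kappa_1}(\pi)\ge F_n(\pi)\ge(1-\gamma)\Big(n-\frac N{8q}\Big)\ge\Big(\frac78\Big)^2n>\frac{3n}4.$$

By Theorem 1, $F_{\kappa_1}$ can be evaluated in polynomial time. The algorithm would therefore distinguish the two cases. ∎

### A.10. Proof of Proposition 2

We prove the factor $2+4\varepsilon$ for rational $0<\varepsilon\le1$, which suffices. Let $r_{\max}=\max_jr_j$ and
$$\Lambda=\big\{r_{\max}(1+\varepsilon)^{-s}:s=0,\dots,\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil\big\}.$$
Group the ranks by the value of $\lfloor\log_{1+\varepsilon}i\rfloor$. A *profile* is a nonincreasing vector $h'\in\Lambda^n$ that is constant on each group. With $G$ groups there are at most $2^{G+|\Lambda|}$ profiles, which is polynomial for fixed $\varepsilon$.

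Accept $\kappa$ if some profile $h'$ and some sequence $\pi$ satisfy
$$\sum_ih'_i\le(1+4\varepsilon)\tau,\qquad r_j\le h'_{\pi_j}\ \ \forall j,\qquad P_\kappa(\pi)\le\tau.$$
This test is monotone in $\kappa$ and needs one assignment problem per profile. Any such sequence has $R_\kappa(\pi)=L(r,\pi)\le\sum_ih'_i$. By Lemma 2(a), it satisfies $F_\kappa(\pi)\le(2+4\varepsilon)\tau$. By Lemma A.2, it remains to show that $\kappa^*$ is accepted.

Let $\pi^*$ be optimal, and put $h_i=\max\{r_j:\pi^*_j\ge i\}$. Lemma 2(a) gives $P_{\kappa^*}(\pi^*)\le\tau$ and $r_{\max}\le\sum_ih_i\le\tau$. Let $i^-$ be the smallest rank in the group of $i$, and obtain $h'_i$ by rounding $h_{i^-}$ up to $\Lambda$. Then $h'$ is a profile, $h'\ge h$, and
$$h'_i\le(1+\varepsilon)h_{i^-}+\varepsilon r_{\max}/n.$$
Since $i<(1+\varepsilon)i^-$ and $h$ is nonincreasing, every $s\ge0$ satisfies
$$|\{i:h_{i^-}>s\}|\le(1+\varepsilon)\,|\{i:h_i>s\}|.$$
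Integrating over $s$ gives $\sum_ih_{i^-}\le(1+\varepsilon)\tau$. Hence $\sum_ih'_i\le((1+\varepsilon)^2+\varepsilon)\tau\le(1+4\varepsilon)\tau$, and $\kappa^*$ is accepted. ∎
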